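\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\Ft}{\tilde{\mathbf{F}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nP}[1]{\|#1\|_{\Pi}}

\begin{document}

\title{A Short Proof of Linear Convergence for Distributed
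Nash Equilibrium Seeking with Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression lowers the cost of the messages that players exchange while
they search for a Nash equilibrium (NE). We give a short, self-contained
proof that the compressed distributed NE seeking algorithm (C-DNES) of
Chen, Wu, Yi, Huang and Shi converges linearly in mean square. The proof
covers their whole setting: directed graphs with row-stochastic weights,
restricted strongly monotone games, and biased or unbiased compressors
with any bounded relative error. One inequality for the network is added
to one for the game, and a scalar Lyapunov function then contracts. The
original theorem needs two corrections, one to a step-size threshold and
one to the rate on unbalanced graphs, as two-player examples show. With
the threshold corrected, we recover the original rate for doubly
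stochastic weights.
\end{abstract}

\section{INTRODUCTION}
In a game played over a network, the cost of a player may depend on
actions that it cannot observe. Distributed Nash equilibrium (NE) seeking
algorithms therefore let each player estimate the joint action and
average this estimate with those of its neighbors. Ye and Hu \cite{ye}
did so by leader-following consensus. Tatarenko et al.\ \cite{tsn}
obtained a linear rate with constant step-sizes for symmetric weights.
Bianchi and Grammatico treated row-stochastic weights, first by using the
Perron--Frobenius (PF) eigenvector in the algorithm \cite{bg} and later
without it \cite{end}. Nguyen et al.\ \cite{nguyen} studied such weights
under diagonal dominance of the game.

These methods exchange exact vectors. In distributed optimization, it is
enough to send a compressed difference between the state and a reference
point \cite{diana,choco,lead}. Chen et al.\ \cite{chen} brought this
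technique to games with the C-DNES algorithm. Their main result
\cite[Theorem~2]{chen} asserts linear convergence for row-stochastic
weights and a general class of compressors. More recently, Ren et al.\
\cite{ren} analyzed a related quantized algorithm on undirected graphs.

The proof in \cite{chen} imports three results on an augmented game
mapping from \cite{tsn}. It then derives a $2\times2$ system of
inequalities and bounds its spectral radius with a positive test vector.
The event-triggered extension \cite{etc} takes the same route, and we
know of no other proof. This route does not reach the whole setting. The
imported monotonicity lemma is stated in \cite{tsn} for symmetric
weights, and the step-size condition can be met only when the relative
compression error is below $1/8$ (Remark~\ref{rem:range}).

We give a shorter argument that has neither restriction. Its only
external ingredient is the existence of the PF eigenvector. The
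contributions are the following.
\begin{enumerate}
\item We prove linear convergence of C-DNES from two elementary
inequalities (Theorem~\ref{thm}). No property of the augmented mapping,
transition matrix or spectral radius is needed. The bound on the gradient
step-size does not involve the compressor, and the bound on the consensus
step-size involves neither the game nor the spectral gap.
\item We deduce the theorem of \cite{chen}, for the tuning used there and
with corrected constants (Corollary~\ref{cor}).
\item We show that the statement cannot hold exactly as printed
(Section~\ref{sec:ex}). Its threshold admits a step-size for which C-DNES
diverges, and its rate is too fast on some unbalanced graphs.
\end{enumerate}

Several ideas are borrowed. PF-weighted norms are used in \cite{bg}, and
to our knowledge a separate weighting for the copies of each action goes
back to \cite{end}. Comparing estimates with the true actions, rather
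than with their average, is the viewpoint of \cite{ye}. Adding the
compression residual to a Lyapunov function is standard
\cite{diana,choco,lead}, and our estimate \eqref{eq:R} of it is the one
in \cite{chen}. The simplification comes from Lemma~\ref{lem:net} and its
consequence \eqref{eq:key}. All comments on \cite{chen} refer to its
arXiv version, which we have not compared with the journal version.

\textit{Notations:} We write $\one$ for the all-ones vector, $\|\cdot\|$
for the Euclidean norm, $\nF{\cdot}$ for the Frobenius norm and
$\rho(\cdot)$ for the spectral radius. The vector $\mathrm{diag}(\X)$ is
the diagonal of $\X$, and $\mathrm{Diag}(\cdot)$ builds a diagonal
matrix. For a positive semidefinite matrix, $\tilde\lambda_{\min}(\cdot)$
is its least positive eigenvalue.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\subsection{Network Model}
There are $n\ge2$ agents on a directed graph with weight matrix
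$W=[w_{il}]$. Here $w_{il}>0$ if $i=l$ or agent $i$ receives from agent
$l$, and all other weights vanish.

\begin{assumption}\label{as:graph}
The graph is strongly connected and $W\one=\one$.
\end{assumption}

By the PF theorem \cite[Theorem~8.4.4]{hj}, there is a vector $\pi$ with
positive entries such that $\pi^\top W=\pi^\top$ and $\pi^\top\one=1$.
Thus both marginals of the weights $\pi_iw_{il}$ equal $\pi$. For
$\bu,\bv\in\mathbb{R}^n$, let
\[
\langle\bu,\bv\rangle_\pi=\sum_i\pi_iu_iv_i,\qquad
\mathcal{D}(\bu)=\sum_{i,l}\pi_iw_{il}(u_i-u_l)^2 .
\]
The form $\mathcal{D}$ is unchanged by adding a constant to $\bu$. By
connectivity, it is positive definite on each subspace $\{u_j=0\}$. Hence
there is a largest $\lambda>0$ such that
\begin{equation}\label{eq:poincare}
\mathcal{D}(\bu)\ge2\lambda\|\bu-u_j\one\|_\pi^2
\quad\text{for all $\bu$ and $j$.}
\end{equation}
For $n\times n$ matrices, we divide the contribution of column $j$ by
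$\pi_j$:
\[
\langle\X,\mathbf{Y}\rangle_\Pi=\sum_{i,j}\frac{\pi_i}{\pi_j}X_{ij}Y_{ij}.
\]
Every diagonal entry then has weight one. With
$\kappa=\pi_{\max}/\pi_{\min}$, we have
\begin{equation}\label{eq:equiv}
\kappa^{-1}\nF{\X}^2\le\nP{\X}^2\le\kappa\nF{\X}^2 .
\end{equation}

\subsection{Compressors}
At iteration $k$, agent $i$ applies a map
$\mathcal{C}_i^k:\mathbb{R}^n\to\mathbb{R}^n$ whose randomness, if any,
is independent of the past.

\begin{assumption}\label{as:comp}
There are $C\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $i$, $k$
and $\x$,
\begin{align*}
\Ex\|\mathcal{C}_i^k(\x)-\x\|^2&\le C\|\x\|^2,\\
\Ex\|\mathcal{C}_i^k(\x)/r-\x\|^2&\le(1-\delta)\|\x\|^2 .
\end{align*}
\end{assumption}

\subsection{Problem Statement}
Agent $i$ chooses $x_i\in\mathbb{R}$ and pays $J_i(x_i,x_{-i})$, which is
differentiable in $x_i$. An NE is a profile at which no agent can lower
its cost by changing only its own action. Let
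$F_i=\partial J_i/\partial x_i$ and $\mathbf{F}=(F_1,\dots,F_n)^\top$, so
that $\mathbf{F}$ vanishes at every NE.

\begin{assumption}\label{as:mono}
There are an NE $\x^\star$ and $\mu_r>0$ such that
$\langle\mathbf{F}(\x),\x-\x^\star\rangle\ge\mu_r\|\x-\x^\star\|^2$ for
all $\x$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $F_i$ is $L_i$-Lipschitz in $x_i$ and $L_{-i}$-Lipschitz in
$x_{-i}$.
\end{assumption}

By Assumption~\ref{as:mono}, $\x^\star$ is the only zero of $\mathbf{F}$,
hence the only NE. By the Cauchy--Schwarz inequality, each $F_i$ is
Lipschitz with constant $L_m=\max_i(L_i^2+L_{-i}^2)^{1/2}$. Varying one
coordinate of $\x^\star$ in Assumption~\ref{as:mono} gives
$\mu_r\le L_m$.

\begin{remark}
These are the assumptions of \cite{chen}, without the strong convexity of
$J_i$ in $x_i$, which we do not need. We read the existence of
$\x^\star$ as part of the monotonicity assumption, which refers to it.
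Contrary to \cite[Theorem~1]{chen}, it does not follow from strong
convexity: the game $J_1=(x_1-x_2)^2$, $J_2=(x_2-x_1-1)^2$ has no NE.
\end{remark}

\section{COMPRESSED DISTRIBUTED NASH EQUILIBRIUM SEEKING}
\subsection{Local Estimates}
Agent $i$ holds an estimate $\x_{(i)}\in\mathbb{R}^n$ of the joint
action, whose $i$th entry is its own action. Let $\X$ have rows
$\x_{(i)}^\top$, so that $\mathrm{diag}(\X)$ is the profile actually
played. The target is $\X^\star=\one(\x^\star)^\top$. We put
\begin{gather*}
\Ft(\X)=\mathrm{Diag}\big(F_1(\x_{(1)}),\dots,F_n(\x_{(n)})\big),\\
\Z=\X-\X^\star,\qquad \N=\X-\one\,\mathrm{diag}(\X)^\top .
\end{gather*}
Thus $\Z$ compares the estimates with the NE, and $\N$ compares them with
the true actions.

\subsection{The C-DNES Algorithm}
The algorithm has a gradient step-size $\eta>0$, a consensus step-size
$\gamma>0$ and a scaling parameter $\alpha>0$. The rows of $\Hh^k$ are
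the reference points of the agents. From arbitrary $\X^0$ and $\Hh^0$,
C-DNES \cite[Algorithm~1]{chen} iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
\Q^k&=\mathcal{C}^k(\X^k-\Hh^k),&\Xh^k&=\Hh^k+\Q^k,\\
\Hh^{k+1}&=\Hh^k+\alpha\Q^k,&\X^{k+1}&=\X^k-\gamma\U^k,
\end{aligned}
\end{equation}
where $\mathcal{C}^k$ applies $\mathcal{C}_i^k$ to row $i$ and
\[
\U^k=(I-W)\Xh^k+\eta\Ft(\X^k).
\]
After initialization, only the rows of $\Q^k$ are transmitted, because
agent $i$ can update row $i$ of $W\Hh^k$ from them. The vector $\pi$ does
not appear in the iteration.

\section{CONVERGENCE ANALYSIS}
We bound $\langle\U^k,\Z^k\rangle_\Pi$ from below, treating the two terms
of $\U^k$ separately. The network term gains a multiple of
$\nP{\N^k}^2$, and the game term loses one. In the sum we keep a multiple
of $\nP{\U^k}^2$, which pays for the lag of the reference points.

\subsection{Technical lemmas}
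\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:graph}, for all $\X$ and $\Xh$, with
$\E=\X-\Xh$,
\[
2\langle(I-W)\Xh,\Z\rangle_\Pi\ge
\tfrac14\nP{(I-W)\Xh}^2+\tfrac\lambda2\nP{\N}^2-2\nP{\E}^2 .
\]
\end{lemma}
\begin{proof}
Let $\bu$ and $\bv$ be the $j$th columns of $\X-\X^\star$ and
$\Xh-\X^\star$. The $j$th columns of $(I-W)\Xh$, $\N$ and $\E$ are then
$(I-W)\bv$, $\bu-u_j\one$ and $\bu-\bv$. Put
$S=\sum_{i,l}\pi_iw_{il}(u_i-v_l)^2$, and sum the identity
\[
2(v_i-v_l)u_i=(u_i-v_l)^2-(u_i-v_i)^2+v_i^2-v_l^2
\]
with weights $\pi_iw_{il}$. Both marginals are $\pi$, so the last two
terms cancel and
\[
2\langle(I-W)\bv,\bu\rangle_\pi=S-\|\bu-\bv\|_\pi^2 .
\]
Each of $u_i-u_l$ and $v_i-v_l$ differs from $u_i-v_l$ by one entry of
$\bu-\bv$. Hence $\mathcal{D}(\bu)$ and $\mathcal{D}(\bv)$ are both at
most $2S+2\|\bu-\bv\|_\pi^2$, which gives
\[
2\langle(I-W)\bv,\bu\rangle_\pi\ge
\tfrac14\mathcal{D}(\bv)+\tfrac14\mathcal{D}(\bu)-2\|\bu-\bv\|_\pi^2 .
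\]
By Jensen's inequality, $\mathcal{D}(\bv)\ge\|(I-W)\bv\|_\pi^2$. Apply
\eqref{eq:poincare} to $\mathcal{D}(\bu)$, divide by $\pi_j$ and sum over
$j$.
\end{proof}

From now on, let $\mu=\pi_{\min}\mu_r$ and $\ell=\sqrt\kappa\,L_m$.

\begin{lemma}\label{lem:game}
Under Assumptions~\ref{as:graph}, \ref{as:mono} and \ref{as:lip}, every
$\X$ satisfies $\nP{\Ft(\X)}\le\ell\nP{\Z}$ and
\[
2\langle\Ft(\X),\Z\rangle_\Pi\ge
\frac\mu2\nP{\Z}^2-\frac{2\ell^2}{\mu_r}\nP{\N}^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathbf{g}=\mathrm{diag}(\Ft(\X))$. The Lipschitz bound, row by row,
and \eqref{eq:equiv} give
$\|\mathbf{g}-\mathbf{F}(\x)\|\le\ell\nP{\X-\one\x^\top}$ for every $\x$.
The choice $\x=\x^\star$ is the first claim. Now take
$\x=\mathrm{diag}(\X)$ and $\z=\x-\x^\star$. Since diagonal entries have
weight one,
\begin{align*}
2\langle\Ft(\X),\Z\rangle_\Pi=2\langle\mathbf{g},\z\rangle
&\ge2\mu_r\|\z\|^2-2\ell\nP{\N}\|\z\|\\
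&\ge\mu_r\|\z\|^2-(\ell^2/\mu_r)\nP{\N}^2 .
\end{align*}
From $\Z=\one\z^\top+\N$ we get
$\nP{\Z}^2\le2\|\z\|^2/\pi_{\min}+2\nP{\N}^2$, that is,
$\mu_r\|\z\|^2\ge\frac\mu2\nP{\Z}^2-\mu\nP{\N}^2$. Finally,
$\mu\le\mu_r\le\ell^2/\mu_r$.
\end{proof}

\subsection{Main results}
Define
\[
\bar\eta=\frac{\mu_r}{\kappa L_m^2}\min\Big\{\frac\lambda4,\pi_{\min}\Big\},
\quad
\bar\gamma=\frac{\alpha r\delta}{16\max\{\alpha r\delta,\kappa\sqrt C\}} .
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:lip} hold, and let
$\alpha\in(0,1/r]$, $\eta\le\bar\eta$ and $\gamma\le1/16$. For every
$\tau>1$, the errors $\Ex\nF{\X^k-\X^\star}^2$ and
$\Ex\nF{\X^k-\Hh^k}^2$ are $\mathcal{O}(q^k)$, where
\[
q=\max\Big\{1-\frac{\gamma\eta\mu}4,\;
\tau(1-\alpha r\delta)+\frac{32\tau\kappa^2C\gamma^2}{\tau-1}\Big\}.
\]
In particular, if $\gamma\le\bar\gamma$, both errors converge linearly to
zero, since $\tau=2/(2-\alpha r\delta)$ gives
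\begin{equation}\label{eq:rate}
q\le1-\tfrac14\min\{\gamma\eta\pi_{\min}\mu_r,\;\alpha r\delta\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\R^k=\X^k-\Hh^k$, and omit the index $k$. Add $\eta$ times the
second inequality of Lemma~\ref{lem:game} to Lemma~\ref{lem:net}. The
terms in $\N$ can be dropped, because $2\eta\ell^2/\mu_r\le\lambda/2$.
Also $\eta\ell^2\le\mu$, so
$\nP{\U}^2\le2\nP{(I-W)\Xh}^2+2\eta\mu\nP{\Z}^2$. Therefore
\begin{equation}\label{eq:key}
2\langle\U,\Z\rangle_\Pi\ge
\frac{\eta\mu}4\nP{\Z}^2+\frac18\nP{\U}^2-2\nP{\E}^2 .
\end{equation}
Expanding $\nP{\Z-\gamma\U}^2$ and using $\gamma\le1/16$, we obtain
\begin{equation}\label{eq:Z}
\nP{\Z^{k+1}}^2\le\Big(1-\frac{\gamma\eta\mu}4\Big)\nP{\Z}^2
-\frac\gamma{16}\nP{\U}^2+2\gamma\nP{\E}^2 .
\end{equation}

All second moments are finite, by induction on $k$. Since $\E=\R-\Q$,
Assumption~\ref{as:comp} and \eqref{eq:equiv} give
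$\Ex\nP{\E}^2\le\kappa C\,\Ex\nF{\R}^2$. Since $\R-\alpha\Q$ is the
convex combination $(1-\alpha r)\R+\alpha r(\R-\Q/r)$, we also have
$\Ex\nF{\R-\alpha\Q}^2\le(1-\alpha r\delta)\Ex\nF{\R}^2$. Young's
inequality for $\R^{k+1}=(\R-\alpha\Q)-\gamma\U$ yields
\begin{equation}\label{eq:R}
\Ex\nF{\R^{k+1}}^2\le\tau(1-\alpha r\delta)\Ex\nF{\R}^2
+\frac{\tau\kappa\gamma^2}{\tau-1}\Ex\nP{\U}^2 .
\end{equation}
Multiply \eqref{eq:R} by $\theta=(\tau-1)/(16\tau\kappa\gamma)$ and add
the expectation of \eqref{eq:Z}. The terms in $\U$ cancel, and
$2\gamma\kappa C/\theta=32\tau\kappa^2C\gamma^2/(\tau-1)$. Hence
\[
V_k=\Ex\nP{\Z^k}^2+\theta\,\Ex\nF{\R^k}^2
\]
satisfies $V_{k+1}\le qV_k$. With \eqref{eq:equiv}, this proves the first
claim. For $\tau=2/(2-\alpha r\delta)$ and $\gamma\le\bar\gamma$, the
second entry of $q$ is at most $(1-\alpha r\delta/2)+\alpha r\delta/4$,
which gives \eqref{eq:rate}.
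\end{proof}

\begin{remark}
For vector actions, divide every column that belongs to agent $j$ by
$\pi_j$, and read $\mathrm{diag}$ and $\mathrm{Diag}$ blockwise. The
proofs are unchanged.
\end{remark}

This completes the convergence proof. It remains to compare
Theorem~\ref{thm} with the printed statement, which we now recall. Let
$\omega=\nF{I-W}$ and $\tilde\lambda=\tilde\lambda_{\min}(I-W)$. Chen et
al.\ take
\begin{equation}\label{eq:tuning}
\gamma=\mu_F/L_F^2,\quad L_F=\eta L_m+\omega,\quad
0<\mu_F\le\frac{\eta\mu_r}{2n}.
\end{equation}
Their $\mu_F$ is the smaller of $\eta\mu_r/(2n)$ and
$b_2=\beta^2\tilde\lambda/(\beta^2+1)-\eta^2L_m$, where $\beta>0$ solves
$\beta^2+2\beta=\mu_r/(2n\eta L_m)$. For a $\tau>1$ with
$c_x=\tau(1-\alpha r\delta)<1$, their constants are
\begin{gather*}
c_2=\Big(\frac{2L_F^2}{\mu_F^2}-1\Big)\omega^2C,\quad
c_3=\frac{2\tau}{\tau-1},\quad c_4=c_3\omega^2C,\\
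\A=[a_{ij}]=\begin{bmatrix}1-\gamma\mu_F/2&c_2\gamma^2\\
c_3\gamma^2L_F^2&c_x+c_4\gamma^2\end{bmatrix},\\
m_1=\frac{c_3\epsilon_1+1/4}{\omega^2}+\frac{c_4}{\omega^4},\\
m_2=-1+\Big(1+\frac{\mu_r^2}{4n^2L_m}\sqrt{\frac{m_1}{1-c_x}}\Big)^{1/2}.
\end{gather*}
Here $\epsilon_1\ge4c_2/L_F^2$ is positive, and we have normalized their
test vector $(\epsilon_1,\epsilon_2)$ by $\epsilon_2=1$. Theorem~2 of
\cite{chen} asserts that both errors are $\mathcal{O}(\rho(\A)^k)$, with
$\rho(\A)<1$, whenever
\begin{equation}\label{eq:printed}
\eta\le\min\Big\{\frac{2n}{\mu_r}\sqrt{\frac{1-c_x}{m_1}},\;
\frac{\tilde\lambda\,m_2^2}{L_m(m_2^2+1)}\Big\}.
\end{equation}
The number $\tilde\lambda$ is defined only for symmetric $W$. We extend
it to doubly stochastic $W$ as $\tilde\lambda_{\min}(I-(W+W^\top)/2)$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:graph}--\ref{as:lip} and \eqref{eq:tuning} hold,
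and let $\alpha\in(0,1/r]$.
\begin{enumerate}
\item If $\eta\le\min\{2n\omega^2\bar\gamma/\mu_r,\;\bar\eta\}$, both
errors converge linearly to zero with factor
\[
\max\Big\{1-n\pi_{\min}\frac{\mu_F^2}{2L_F^2},\;
1-\frac{\alpha r\delta}4\Big\}.
\]
\item If $W$ is doubly stochastic and
\begin{equation}\label{eq:corrected}
\eta\le\min\Big\{\frac{2n}{\mu_r}\sqrt{\frac{1-c_x}{m_1}},\;
\frac{\tilde\lambda\,\mu_r}{4nL_m^2}\Big\},
\end{equation}
both errors are $\mathcal{O}(\rho(\A)^k)$, and $\rho(\A)<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In 1), we have $\gamma\le\eta\mu_r/(2n\omega^2)\le\bar\gamma$ and
$\gamma\eta\mu_r\ge2n\mu_F^2/L_F^2$, so the claim follows from
\eqref{eq:rate}. Part 2) is a comparison of $q$ with $\rho(\A)$, given in
the Appendix.
\end{proof}

\begin{remark}\label{rem:range}
Part 1) gives a nonempty range of step-sizes for every compressor in
Assumption~\ref{as:comp}. By contrast, the first bound in
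\eqref{eq:printed} implies $1\ge\mu_F^2m_1\ge4c_3C$, because
$\mu_F\le L_F$. As $c_3>2$, it forces $C<1/8$.
\end{remark}

\begin{remark}
The formulas for $\beta$ and $b_2$ come from \cite[Lemma~3]{tsn}. They
use $\eta L_m$ as the Lipschitz constant of $\Ft$, whereas that constant
is $L_m$. After this is repaired, $\beta^2+2\beta=\mu_r/(2nL_m)$, and
$b_2>0$ requires
$\eta<\tilde\lambda\beta^2/L_m\le\tilde\lambda\mu_r^2/(16n^2L_m^3)$. So
the second bound in \eqref{eq:corrected} excludes no step-size that the
repaired argument of \cite{chen} reaches.
\end{remark}

\section{EXAMPLES}\label{sec:ex}
Two exactly solvable games show that the threshold and the rate both have
to be corrected. In each, $n=2$, $\x^\star=\mathbf{0}$, and $J_i$ is
strongly convex in $x_i$. There is no compression, so we take $C=0$ and
$\alpha=r=\delta=1$. With $\tau=2$ and $\epsilon_1=3/16$, this gives
$c_x=c_2=c_4=0$ and $m_1=1$.

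\textit{1) The threshold.} Let $W=\frac12\one\one^\top$, so that
$\omega=\tilde\lambda=1$. For $a,b>0$, let
\[
J_1=\tfrac a2x_1^2+bx_1x_2,\qquad J_2=\tfrac a2x_2^2-bx_1x_2 .
\]
Then $\mu_r=a$ and $L_m^2=a^2+b^2$. One iteration multiplies the complex
vector $(X_{11}+\mathrm{i}X_{22},\,X_{21}+\mathrm{i}X_{12})^\top$ by
$I-\gamma B$, where
\[
B=\frac12\begin{bmatrix}1+2\eta a&-1-2\mathrm{i}\eta b\\-1&1\end{bmatrix}.
\]
The eigenvalues of $B$ are
$\frac12\big(1+\eta a\pm\sqrt{1+\eta^2a^2+2\mathrm{i}\eta b}\big)$. The
real part $t>0$ of the square root solves
$t^2-\eta^2b^2/t^2=1+\eta^2a^2$, whose left side increases with $t$.
Hence $t>1+\eta a$ exactly when
\begin{equation}\label{eq:unstable}
\eta b^2>2a(1+\eta a)^2 .
\end{equation}
In that case $B$ has an eigenvalue with negative real part. Started at
its eigenvector, C-DNES diverges for every $\gamma>0$.

The values $a=10^4$, $b=10^5$ and $\eta=5\cdot10^{-6}$ satisfy
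\eqref{eq:unstable}. They also give $\mu_F=1/80$ and $m_2>6$. The first
bound in \eqref{eq:printed} is $4\cdot10^{-4}$ and the second exceeds
$9\cdot10^{-6}$, so \eqref{eq:printed} holds although the algorithm
diverges. More generally, $\eta=4\mu_r/L_m^2$ satisfies
\eqref{eq:unstable} whenever $b\ge4a$. The factor $\mu_r/L_m^2$ in
\eqref{eq:corrected} therefore has the right order.

\textit{2) The rate.} Let $J_i=x_i^2/2$, so that $\mu_r=L_m=1$. For
$0<p\le1/2$, let
\[
W=\begin{bmatrix}1/2&1/2\\p&1-p\end{bmatrix},\qquad
B=\begin{bmatrix}1/2+\eta&-1/2\\-p&p\end{bmatrix}.
\]
Then $\pi_{\min}=2p/(1+2p)\ge p$, and one iteration multiplies the first
column of $\X$ by $I-\gamma B$. The matrix $B$ has determinant $p\eta$
and a real eigenvalue above $1/2$, so its other eigenvalue $\sigma$ lies
in $(0,2p\eta)$. Start with an eigenvector for $\sigma$ in the first
column and zero in the second. Each step multiplies $\nF{\X^k}^2$ by
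\[
(1-\gamma\sigma)^2\ge1-4p\gamma\eta\ge1-4\pi_{\min}\gamma\eta .
\]
So the factor $\pi_{\min}$ in \eqref{eq:rate} is necessary. Whatever
positive value is assigned to $\tilde\lambda$, all small $\eta$ satisfy
\eqref{eq:printed} and give $\mu_F=\eta/4$ and
$\rho(\A)=1-\gamma\eta/8$. For $p<1/32$, the error is then not
$\mathcal{O}(\rho(\A)^k)$.

\section{CONCLUSION AND FUTURE WORK}
Linear convergence of C-DNES follows from the deterministic inequality
\eqref{eq:key} and the standard estimate \eqref{eq:R}. In \eqref{eq:key}
the compression error carries an absolute constant, and this is why every
compressor with bounded relative error is covered. We have not optimized
the dependence on $\kappa$ or $n$. Constrained actions and time-varying
graphs without a common PF eigenvector are left for future work.

\section{APPENDIX}
\subsection{Proof of Corollary~\ref{cor}, part 2)}
Divide $I-W$, $\eta$ and $\mu_F$ by $\omega$, and multiply $\gamma$ by
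$\omega$. The new $W$ is doubly stochastic with the same graph, because
$1-w_{ii}<\omega$. The iterates, the matrix $\A$, and the conditions
\eqref{eq:tuning} and \eqref{eq:corrected} are unchanged. So we may
assume $\omega=1$. Then $\tilde\lambda\le1\le L_F$, $\pi=\one/n$ and
$\kappa=1$.

If $u_j=0$, then $(\one^\top\bu)^2\le(n-1)\|\bu\|^2$, and hence
\[
\mathcal{D}(\bu)\ge\frac{2\tilde\lambda}n
\Big(\|\bu\|^2-\frac{(\one^\top\bu)^2}n\Big)
\ge\frac{2\tilde\lambda}n\|\bu\|_\pi^2 .
\]
Thus $\lambda\ge\tilde\lambda/n$. The second bound in
\eqref{eq:corrected} now gives $\eta\le\bar\eta$ and
$\gamma\le\mu_F/L_F\le\mu_F\le1/32$. In particular, $c_2\ge8C$. With
$s=2c_2c_3\gamma^2$, Theorem~\ref{thm} applies and
\[
q=\max\Big\{1-\frac{\gamma\eta\mu_r}{4n},\,c_x+16c_3C\gamma^2\Big\}
\le\max\{a_{11},a_{22}+s\}.
\]
The first bound in \eqref{eq:corrected} gives
$1-c_x\ge\mu_F^2m_1>s+c_4\gamma^2$, so $a_{22}+s<1$. Since $\A$ is
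nonnegative, $\rho=\rho(\A)$ satisfies $\rho\ge\max\{a_{11},a_{22}\}$ and
\[
(\rho-a_{11})(\rho-a_{22})=a_{12}a_{21}=s(1-a_{11}).
\]
If $\rho\ge1$, the left side would exceed the right side. So $\rho<1$,
and the same identity gives $\rho-a_{22}\ge s$. Hence
$q\le\rho(\A)<1$. \qed

\begin{thebibliography}{12}
\bibitem{ye} M.~Ye and G.~Hu, ``Distributed Nash equilibrium seeking by a
consensus based approach,'' \emph{IEEE Trans. Autom. Control}, vol.~62,
no.~9, pp.~4811--4818, 2017.

\bibitem{tsn} T.~Tatarenko, W.~Shi, and A.~Nedi\'c, ``Geometric
convergence of gradient play algorithms for distributed Nash equilibrium
seeking,'' arXiv:1809.07383, 2018.

\bibitem{bg} M.~Bianchi and S.~Grammatico, ``Nash equilibrium seeking
under partial-decision information over directed communication
networks,'' arXiv:2009.04981, 2020.

\bibitem{end} M.~Bianchi and S.~Grammatico, ``The END: Estimation Network
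Design for games under partial-decision information,'' arXiv:2208.11377,
2022.

\bibitem{nguyen} D.~T.~A. Nguyen, M.~Bianchi, F.~D\"orfler, D.~T. Nguyen,
and A.~Nedi\'c, ``Nash equilibrium seeking over digraphs with
row-stochastic matrices and network-independent step-sizes,''
arXiv:2309.07897, 2023.

\bibitem{diana} K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and
P.~Richt\'arik, ``Distributed learning with compressed gradient
differences,'' arXiv:1901.09269, 2019.

\bibitem{choco} A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized
stochastic optimization and gossip algorithms with compressed
communication,'' arXiv:1902.00340, 2019.

\bibitem{lead} X.~Liu, Y.~Li, R.~Wang, J.~Tang, and M.~Yan, ``Linear
convergent decentralized optimization with compression,''
arXiv:2007.00232, 2020.

\bibitem{chen} X.~Chen, Y.~Wu, X.~Yi, M.~Huang, and L.~Shi, ``Linear
convergent distributed Nash equilibrium seeking with compression,''
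arXiv:2211.07849, 2022. Journal version: \emph{IEEE Trans. Autom.
Control}, pp.~3316--3323, 2025.

\bibitem{ren} Z.~Ren, C.~Jiang, L.~Wang, Y.~Liu, and K.~Ding,
``Distributed Nash equilibrium seeking with logarithmic bit rates over
digital channels,'' arXiv:2608.12022, 2026.

\bibitem{etc} X.~Chen, W.~Huo, Y.~Wu, S.~Dey, and L.~Shi, ``An efficient
distributed Nash equilibrium seeking with compressed and event-triggered
communication,'' arXiv:2311.13994, 2023.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis},
2nd~ed. Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
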